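# On the discontinuity of spectral embedding performance at rank-one stochastic block model graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjacency and Laplacian spectral embeddings of a stochastic block model are commonly compared through a ratio of Chernoff informations. We show that this ratio jumps at rank-one models. There the Laplacian can be better by an arbitrarily large factor, yet every sufficiently close full-rank model favors the adjacency matrix. This holds for any number of blocks, any block sizes and any distinct expected degrees. For two blocks and $n$ vertices, we show that the jump is spread over a layer $|\det B|\asymp n^{-1/2}$, and we compute its profile. Each embedding has its own threshold in the layer, and the Laplacian can win there even when the rank-one and full-rank formulas both favor the adjacency matrix. The proofs rest on a limit theorem for both embeddings of dense block models that needs no lower bound on the nonzero eigenvalues of $B$ and allows embedding dimension up to $o(n)$.

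## 1 Preface

Cape, Tang and Priebe (2019) compare adjacency spectral embedding (ASE) with Laplacian spectral embedding (LSE) through a ratio $\rho^\star$, with $\rho^\star>1$ favoring ASE. Their Section 5.1.3 treats rank-one two-block models, and their Section 5.1.4 treats full-rank ones. The first family is a surface running through the second, and no finite graph can certify that a determinant is exactly zero. We ask whether the two analyses fit together and, if they do not, which of them describes a graph on $n$ vertices near that surface.

The paper proceeds as follows.

- Section 2 gives the model, the findings and the earlier work.
- Section 3 states the limit theorem.
- Section 4 derives the limiting Chernoff information.
- Section 5 establishes the jump and resolves it at finite $n$.
- Section 6 discusses the scope of the results.
- Section 7 contains the proofs.

## 2 Introduction

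We condition on the block labels and let the edge probabilities depend on $n$.

**Definition 1 (Stochastic block model; Holland et al., 1983).** Fix $K\ge2$. Partition $[n]$ into blocks $V_1,\dots,V_K$ with $|V_k|/n\to\pi_k>0$, and write $\tau_i=k$ for $i\in V_k$. Let $B_n\to B\in(0,1)^{K\times K}$ be symmetric. The adjacency matrix $A$ is symmetric, and its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $(B_n)_{\tau_i\tau_j}$. ▲

For fixed $B$, the embedded vertices are asymptotically Gaussian (Athreya et al., 2016; Tang and Priebe, 2018; Rubin-Delanchy et al., 2022). Tang and Priebe proposed comparing these limits by Chernoff information. The comparison has since been extended to weighted graphs (Gallagher et al., 2024) and to a continuum of degree normalizations (Park and Hao, 2026). The underlying limit theorems, like the refinements of Fan et al. (2022) and Xie (2024), concern eigenvalues that diverge relative to the noise. They do not cover the passage from one rank to another.

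An eigenvalue comparable to the noise undergoes the transition of Baik, Ben Arous and Péché (2005); see also Benaych-Georges and Nadakuditi (2011). Mergny et al. (2024) and Ferreira and Metz (2026) study this transition under inhomogeneous noise. The work closest to ours is Tiomoko Ali and Couillet (2016), who perturb a rank-one mean at scale $n^{-1/2}$ and compare the thresholds of normalized modularity matrices. Their degree weights are independent of the communities, and their matrices remove the leading direction. In our problem that direction separates the blocks, and performance depends on how its noise is correlated with the emerging eigenvector.

Our findings are these.

1. Near any rank-one model with distinct expected degrees, all full-rank models have $\rho^\star>1$ (Theorem 5).
2. For two blocks, an explicit function of $\sqrt n\det B_n$ connects the rank-one and full-rank values (Theorem 6). It can cross the value one twice (Theorem 7).
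3. The exact error exponent for classifying a new vertex by a threshold test changes across the same layer (Theorem 8).

They follow from Theorem 3, which treats diverging, critical and redundant eigenvectors jointly. Up to passing to subsequences, it covers every sequence in Definition 1.

## 3 Preliminaries

### 3.1 Notation

Products, quotients and powers of vectors are entrywise, and $\langle a,b\rangle_\pi=\sum_k\pi_ka_kb_k$. We write $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$.

The ASE in dimension $d$ is $U|S|^{1/2}$, where $S$ holds the $d$ eigenvalues of $A$ of largest modulus and $U$ holds their eigenvectors. The LSE is defined in the same way from $D^{-1/2}AD^{-1/2}$, where $D=\operatorname{diag}(A\mathbf 1)$. We write $\hat X$ for either embedding and treat both at once by setting
$$(w,\kappa)=(\mathbf 1,0)\ \text{ for ASE},\qquad (w,\kappa)=(B\pi,\tfrac12)\ \text{ for LSE}.$$

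### 3.2 Block models that lose rank

**Definition 2 (Type).** The sequence $B_n$ has *type* $(\mathcal N,C)$ if $B_n=B_n^\circ+n^{-1/2}C_n$ with symmetric summands, where $C_n\to C$, $\ker B_n^\circ\to\mathcal N$, and the nonzero eigenvalues of $\sqrt nB_n^\circ$ diverge in modulus. ▲

Splitting the spectral decomposition of $B_n$ shows that every sequence has a subsequence with a type. A constant sequence has type $(\ker B,0)$.

Given a type, define
$$\mathsf B_{kl}=\frac{\pi_lB_{kl}}{\sqrt{w_kw_l}},\qquad \mathsf C_{kl}=\frac{\pi_lC_{kl}}{\sqrt{w_kw_l}},\qquad \mathsf S_{kl}=\frac{\pi_lB_{kl}(1-B_{kl})}{w_kw_l},$$
and
$$z_*=z_*(\mathsf S)=\inf_{g\in(0,\infty)^K}\ \max_k\,(1/g+\mathsf Sg)_k .$$
Let $g(z)$ be the analytic solution, vanishing at infinity, of the vector Dyson equation
$$1/g+\mathsf Sg=z\mathbf 1. \tag{1}$$
By Lemma 10, it is defined for $|z|>z_*$, is odd, and is positive and decreasing on $(z_*,\infty)$.

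Put $\mathcal Y=\{\sqrt w\,e/\pi:e\in\mathcal N\}$. Let $\mathcal X$ be its $\pi$-orthogonal complement, with basis $s^1,\dots,s^r$. For real $|z|>z_*$ put
$$\mathcal Y(z)=\{y\in\mathcal Y:\ y/g(z)-\mathsf Cy\in\mathcal X\}.$$
Choose a basis of each nonzero $\mathcal Y(z)$, and list the resulting pairs as $(z_1,y^1),\dots,(z_m,y^m)$. We shall see that $r+m\le K$. If $C=0$ then $m=0$, because $\langle y,y/g(z)\rangle_\pi\ne0$ for $y\ne0$.

Set $s^{a,k}=s^a-\kappa(\mathsf Bs^a)_k\sqrt{w/w_k}$. Define $\nu_k\in\mathbb R^{r+m}$ and the symmetric matrix $\Sigma_k$ by
$$
\begin{aligned}
\nu_k&=\big((\mathsf Bs^1)_k,\dots,(\mathsf Bs^r)_k,0,\dots,0\big),\\
(\Sigma_k)_{a,b}&=\big[\mathsf S(s^{a,k}s^{b,k})\big]_k &&(a,b\le r),\\
(\Sigma_k)_{a,r+b}&=g_k(z_b)\big[\mathsf S(s^{a,k}y^b)\big]_k &&(a\le r,\ b\le m),\\
(\Sigma_k)_{r+a,r+b}&=\sum_{j\ge1}\Big[\big(\operatorname{diag}(g(z_a)g(z_b))\,\mathsf S\big)^j(y^ay^b)\Big]_k &&(a,b\le m).
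\end{aligned}\tag{2}
$$

**Theorem 3 (ASE and LSE limit theorem).** *Let $B_n$ have type $(\mathcal N,C)$, and embed in dimension $d_n$ with $r+m\le d_n=o(n)$. There are random invertible matrices $Q_n$ with the following property. Let $Z_i$ be the rows of $\hat XQ_n$, and let $\hat\mu_k,\hat\Sigma_k$ be their sample mean and covariance over $V_k$. Then, in probability:*

*(a) $\|\hat\mu_k/\sqrt n-(\nu_k,0)\|\to0$, and $(\hat\mu_k)_{r+b}\to y^b_k$ for $b\le m$.*

*(b) $\|\hat\Sigma_k-\Sigma_k\oplus\Theta_{k,n}\|_{\rm op}\to0$. Here $\Sigma_k$ is positive definite, and the eigenvalues of $\Theta_{k,n}$ lie in a fixed compact subset of $(0,\infty)$.*

*(c) The empirical law of the first $r+m$ coordinates of $Z_i-\hat\mu_k$, $i\in V_k$, tends to $N(0,\Sigma_k)$ in the Wasserstein distance $W_2$.*

By (b), the redundant coordinates are asymptotically uncorrelated with the informative ones within each block. Yang et al. (2021) observed this in simulations for ASE with fixed $B$. Taing and Levin (2026) study the effect of such coordinates on estimation error.

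## 4 Spectral embedding performance

To compare embeddings without first deciding on a rank, we apply the criterion of Tang and Priebe to the embedded points themselves. With $\hat\Sigma_t=t\hat\Sigma_k+(1-t)\hat\Sigma_l$, define
$$\hat\rho=\frac1n\min_{k\ne l}\sup_{0<t<1}\Big[t(1-t)\|\hat\mu_k-\hat\mu_l\|^2_{\hat\Sigma_t^{-1}}+\log\frac{\det\hat\Sigma_t}{(\det\hat\Sigma_k)^t(\det\hat\Sigma_l)^{1-t}}\Big].$$
This is $2/n$ times the least Chernoff information between the Gaussians fitted to the true blocks. It does not depend on $Q_n$.

**Corollary 4.** *Under the assumptions of Theorem 3, $\hat\rho\to\min_{k\ne l}\rho_{kl}$ in probability, where*
$$\rho_{kl}=\sup_{0<t<1}t(1-t)\|\nu_k-\nu_l\|^2_{(t\Sigma_k+(1-t)\Sigma_l)^{-1}}=\max_{\beta\ne0}\left(\frac{\beta^\top(\nu_k-\nu_l)}{\|\beta\|_{\Sigma_k}+\|\beta\|_{\Sigma_l}}\right)^2. \tag{3}$$

Indeed, (a) and (b) give convergence of the quadratic term uniformly in $t$, and (b) makes the logarithm $O(d_n)=o(n)$. The second form in (3), which goes back to Anderson and Bahadur (1962), follows from
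$$\|\nu\|^2_{\Sigma^{-1}}=\max_{\beta\ne0}\frac{(\beta^\top\nu)^2}{\|\beta\|_\Sigma^2},\qquad \min_{0<t<1}\Big[\frac{a^2}{1-t}+\frac{b^2}{t}\Big]=(a+b)^2\quad(a,b>0).$$

For fixed $B$, take the $s^a$ to be the columns of the latent position matrix divided by $\sqrt w$. Then (2) gives the means and covariances used by Cape et al. (2019), up to a common invertible linear map. So for fixed $B$ the limits in Corollary 4 are their $\rho^\star_{\rm A}$ and $\rho^\star_{\rm L}$, and $\rho^\star(B)=\rho^\star_{\rm A}/\rho^\star_{\rm L}$.

## 5 Elucidating network structure near rank one

### 5.1 The $K$-block rank-one model

For $x\in(0,1)^K$ write $\mathfrak m_j=\sum_k\pi_kx_k^j$.

**Theorem 5 (The jump).** *Fix $\pi$, and let $x\in(0,1)^K$ have distinct entries.*

*(a) As $B\to xx^\top$ through invertible matrices, $\rho^\star(B)$ has a limit $\rho^+(x)$, and $\rho^+(x)>1$.*

*(b) As $\varepsilon\downarrow0$,*
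$$\rho^\star(\varepsilon^2xx^\top)\to\frac{\mathfrak m_2^2}{\mathfrak m_1\mathfrak m_3}<1,\qquad\text{whereas}\qquad\rho^+(\varepsilon x)\to1.$$
*The infimum of the first limit over $(x,\pi)$ is zero, already for $K=2$.*

Thus every such rank-one model that favors LSE has a neighborhood in which all full-rank models favor ASE. For two blocks, this accounts for the separation between the positive definite and indefinite LSE regions in the numerical plots of Cape et al. (2019).

### 5.2 The two-block boundary layer

Throughout this subsection $x=(p,q)$ with $0<q<p<1$, and
$$B_n\to xx^\top,\qquad \sqrt n\det B_n\to\delta\in[-\infty,\infty].$$

#### 5.2.1 The profile of the layer

Put $e=(q,-p)$, $s=x/\sqrt w$ and $y=\sqrt w\,e/\pi$. On $(z_*,\infty)$ the function
$$\Delta(z)=\langle y,y/g(z)\rangle_\pi$$
increases from a positive value $\delta_c$ to infinity. We write $\delta_{\rm A}$ and $\delta_{\rm L}$ for the values of $\delta_c$ under ASE and LSE. Define $a=\mathsf S(s^2)$, and define $b,c\in\mathbb R^2$ as follows.

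- If $|\delta|\le\delta_c$, put $b=c=0$.
- If $\delta_c<|\delta|<\infty$, solve $\Delta(z)=|\delta|$. With $g=g(z)$, put $b=g\,\mathsf S(sy)$ and $c=\sum_{j\ge1}(\operatorname{diag}(g^2)\mathsf S)^jy^2$.
- If $|\delta|=\infty$, put $b=\mathsf S(sy)$ and $c=\mathsf S(y^2)$.

**Theorem 6 (The crossover).** *For either embedding and any dimension $2\le d_n=o(n)$, in probability,*
$$\hat\rho\to\rho(\delta)=\left(\frac{\langle s,s\rangle_\pi\,(s_1-s_2)}{(1-\kappa)\min_{\beta\in\mathbb R}\sum_{k=1}^2\sqrt{a_k+2\beta b_k+\beta^2c_k}}\right)^2. \tag{4}$$
*The limit is jointly continuous in $(\delta,p,q)$. The ratio $\rho^\star_\delta=\rho_{\rm A}(\delta)/\rho_{\rm L}(\delta)$ satisfies $\rho^\star_0=\rho^\star(xx^\top)$ and $\rho^\star_{\pm\infty}=\rho^+(x)$. Moreover, $\rho_{\rm L}(\delta)>\rho_{\rm L}(0)$ if and only if $|\delta|>\delta_{\rm L}$. The corresponding statement holds for ASE when $p(p+q)\le1$.*

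**Remark 1 (How the second coordinate helps).** For finite $|\delta|>\delta_c$, the second coordinate has block means $y_k$ and variances $c_k$. Its own Chernoff information is therefore bounded in $n$. Yet including it can raise the total by order $n$, because it cancels part of the noise in the first coordinate. By Theorem 5 and continuity, $\rho_{\rm A}(\delta)/\rho_{\rm A}(0)$ can be arbitrarily large at finite $\delta$.

#### 5.2.2 Thresholds and double reversal

Let $\sigma^2_{kl}=x_kx_l(1-x_kx_l)$. For $t>0$ define
$$h_1(t)=\sqrt{\frac{\sigma_{11}^2+t\sigma_{12}^2}{\pi_1}},\qquad h_2(t)=\sqrt{\frac{\sigma_{22}^2+\sigma_{12}^2/t}{\pi_2}},\qquad W_k(t)=\pi_kh_k+\sum_l\frac{\sigma^2_{kl}}{h_l}.$$

**Theorem 7.**

*(a) The threshold is $\delta_c=q^2h_1(t)+p^2h_2(t)$. Here $t$ is the unique solution of $W_1/W_2=1$ for ASE, and of $W_1/W_2=p/q$ for LSE.*

*(b) Let $p>q$ be sufficiently close to a given $x_0\in(0,1)$. Then $\delta_{\rm A}<\delta_{\rm L}$ if $\pi_1<\frac12$, and $\delta_{\rm L}<\delta_{\rm A}$ if $\pi_1>\frac12$.*

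*(c) For $\pi=(\frac34,\frac14)$ there is a nonempty open set of pairs $(p,q)$ such that $\rho_0^\star>1$ and $\rho^\star_\infty>1$, but $\rho^\star_\delta<1$ on an interval of $\delta$.*

**Remark 2 (Width of the layer).** Take $(p,q)=(0.3,0.1)$ with equal block sizes. Then $\rho_0^\star\approx0.91$, $\rho^\star_\infty\approx1.007$, $\delta_{\rm L}\approx0.023$ and $\delta_{\rm A}\approx0.069$. For a determinant of $10^{-4}$, these thresholds correspond to roughly $5\times10^4$ and $5\times10^5$ vertices.

#### 5.2.3 Error exponents

The quantity $\hat\rho$ is a Gaussian surrogate for an error exponent. The layer also governs actual error probabilities.

Embed in dimension one if $|\delta|\le\delta_c$, and in dimension two otherwise. This keeps exactly the eigenvalues that separate from the bulk. Let $\mathcal V_n$ be the column space of $\hat X$ for ASE, and of $D^{-1/2}\hat X$ for LSE.

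A new vertex from block $k$ has an edge vector $Y\in\{0,1\}^n$, independent of $A$, whose law we denote by $\mathbb P_k$. Its least-squares out-of-sample embedding (Levin et al., 2021) records $Y^\top v$ for $v\in\mathcal V_n$. For LSE these numbers are divided by $(Y^\top\mathbf 1)^{1/2}$, which loses nothing because $\mathbf 1\in\mathcal V_n$. The error of the best threshold test is
$${\rm err}_n=\inf_{v\in\mathcal V_n,\ \theta\in\mathbb R}\max\big\{\mathbb P_1(Y^\top v\le n\theta\mid A),\ \mathbb P_2(Y^\top v>n\theta\mid A)\big\}.$$

For $\beta\in\mathbb R^2$ and a standard normal variable $G$, put
$$v_l=\beta_1\frac{x_l}{w_l}+\beta_2\Big(\frac{e_l}{\pi_l}+\sqrt{\frac{c_l}{w_l}}\,G\Big),\qquad \Psi_k(v)=\sum_l\pi_l\,\mathbb E\log\big(1-B_{kl}+B_{kl}\exp v_l\big). \tag{5}$$
Here $\beta_2=0$ is imposed when $|\delta|\le\delta_c$, and $G$ is replaced by zero when $|\delta|=\infty$.

**Theorem 8.** *In probability,*
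$$-\frac1n\log{\rm err}_n\to I(\delta)=\sup_{0<t<1,\ \beta}\big[-t\,\Psi_1(-(1-t)v)-(1-t)\,\Psi_2(tv)\big]. \tag{6}$$
*The exponent is constant for $|\delta|\le\delta_c$ and nondecreasing in $|\delta|$. As $|\delta|\to\infty$, it tends for both embeddings to*
$$I(\infty)=-\min_{0<t<1}\sum_l\pi_l\log\big[B_{1l}^tB_{2l}^{1-t}+(1-B_{1l})^t(1-B_{2l})^{1-t}\big].$$
*Finally, $I(0)<I(\infty)$ unless the vector $(\operatorname{logit}B_{1l}-\operatorname{logit}B_{2l})_l$ is proportional to $x/w$. This exception never occurs for LSE.*

The value $I(\infty)$ is the optimal exponent when all other labels are known; see Zhou and Li (2020).

## 6 Discussion and conclusions

For a two-block graph near the rank-one surface, the relevant parameter is $\sqrt n\det B$. Below the threshold, an embedding performs as the rank-one formula predicts, even if $B$ is invertible and $o(n)$ further eigenvectors are kept. Far above the threshold, the full-rank formula applies. In between, the ratio need not lie between the two predictions.

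The Laplacian's advantage on rank-one models disappears beyond this layer under both criteria studied here. The criteria differ in what replaces it. The Chernoff ratio strictly favors ASE, while the exponents of Theorem 8 are equal. Theorem 5(a) should therefore be read as a statement about the Gaussian criterion.

We have assumed fixed $K$ and edge probabilities bounded away from zero and one. We have not determined the error exponent inside the layer for a vertex that was itself used to compute the embedding.

## 7 Supplementary material

### 7.1 Path vectors and their limit

Give $\mathbb R^n$ the inner product $n^{-1}\sum_if_if_i'$, and identify $\mathbb R^K$ with the block-constant vectors. Let $E_k$ be the coordinate projection onto $V_k$. Let $w_n$ be defined like $w$, from $B_n$ and the proportions $|V_k|/n$. Put
$$H_{ij}=\frac{A_{ij}-\mathbb EA_{ij}}{\sqrt{n\,w_{n,\tau_i}w_{n,\tau_j}}}.$$

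We use the following known facts.

**(F)** *Let $H$ be symmetric, with independent centered entries bounded by $O(n^{-1/2})$ and block-constant variances. Suppose $n\pi_l\mathbb EH_{ij}^2\to\mathsf S_{kl}>0$ for $i\in V_k$, $j\in V_l$. Then the empirical spectral law of $H$ converges in probability to the law with Stieltjes transform $\sum_k\pi_kg_k$, and $\|H\|\le z_*(\mathsf S)+o_{\mathbb P}(1)$.*

See Ajanki et al. (2017) for the first assertion. The second follows from Brailovskaya and van Handel (2024) and the formula of Lehner (1999) for the norm of the free model.

The next lemma uses the tree-counting method of Bayati et al. (2015) and Jones and Pesenti (2024). The limiting operator that follows it is a Fock space model of the kind used by Shlyakhtenko (1996).

For a word $\alpha=k_0k_1\cdots k_j$ in the letters $1,\dots,K$, put $\mathsf S_\alpha=\prod_{t=1}^j\mathsf S_{k_{t-1}k_t}$ and $\alpha'=k_1\cdots k_j$. Define
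$$\xi_\alpha(i)=\sum H_{i_0i_1}\cdots H_{i_{j-1}i_j},$$
where the sum is over distinct vertices $i_0=i,i_1,\dots,i_j$ with $i_t\in V_{k_t}$. For $j=0$ this is the indicator of $V_{k_0}$, and terms involving $\alpha'$ are omitted below.

**Lemma 9.** *The following hold in probability.*

*(i) On $V_k$, the joint empirical moments of the $\xi_\alpha$ with $k_0=k$ and $j\ge1$ converge to those of independent $N(0,\mathsf S_\alpha)$ variables.*

*(ii) $\|H\xi_\alpha-\sum_k\xi_{k\alpha}-\mathsf S_{k_1k_0}\xi_{\alpha'}\|\to0$.*

*Proof.* Consider an expected product of sums over walks that start at one or two fixed roots. Group the terms by their pattern of coinciding vertices. Suppose a pattern has $N$ steps, $N_e$ distinct edges and $N_v$ non-root vertices. It contributes zero unless each edge is used at least twice. In that case it contributes $O(n^{N_v-N/2})$, and $N_v\le N_e\le N/2$. So the only patterns that survive are forests with one root per component and each edge used exactly twice.

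For (i), the walks are self-avoiding. The two walks that reach a leaf of such a forest must coincide, and they exhaust every edge on their way. Hence the walks form identical pairs, and different pairs meet at most at a root. A pair with word $\alpha$ contributes $\mathsf S_\alpha+o(1)$. With one root this is Wick's formula. With two roots the limit factorizes, so the variances of the empirical moments tend to zero.

For (ii), $(H\xi_\alpha)(i)$ is a sum over walks $i,i_0,\dots,i_j$. The walks with $i\notin\{i_0,\dots,i_j\}$ give $\sum_k\xi_{k\alpha}(i)$. Those with $i=i_1$ give
$$\Big(\sum_{i_0\in V_{k_0}}H_{ii_0}^2\Big)\xi_{\alpha'}(i),$$
less the terms in which $i_0\in\{i_1,\dots,i_j\}$. By Hoeffding's inequality, the bracket tends to $\mathsf S_{k_1k_0}$ uniformly on $V_{k_1}$. Each subtracted walk, and each walk not yet counted, contains a loop, a cycle or an edge used three times. By the count above, their sum has second moment $o(1)$, uniformly in $i$. ∎

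Convergence in probability can be checked along almost surely convergent subsequences. We may therefore assume that the countably many limits in (F) and Lemma 9 hold almost surely, and argue pathwise.

Let $\mathcal F$ be the Hilbert space of arrays $u=(u_\alpha)$ with $\|u\|^2=\sum_\alpha\pi_{k_0}\mathsf S_\alpha u_\alpha^2$. The arrays supported on single letters form a copy of $(\mathbb R^K,\langle\cdot,\cdot\rangle_\pi)$. Define
$$(H_\infty u)_\alpha=u_{\alpha'}+\sum_k\mathsf S_{k_0k}u_{k\alpha}.$$
In an orthonormal basis, this is the adjacency operator of $K$ rooted trees in which $\alpha$ is joined to its child $k\alpha$ with weight $\sqrt{\mathsf S_{k_0k}}$. It is bounded and self-adjoint.

Write $u_n\rightsquigarrow u$ if
$$\lim_{J\to\infty}\limsup_n\Big\|u_n-\sum_{|\alpha|\le J}u_\alpha\xi_\alpha\Big\|=0.$$
By Lemma 9 and the boundedness of $\|H\|$, this convergence has three properties.

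- It preserves inner products.
- It is respected by $H$ (with limit $H_\infty$), by the $E_k$, and by convergent operators on $\mathbb R^K$ extended by zero. By polynomial approximation, it is respected by continuous functions of self-adjoint polynomials in these operators.
- On $V_k$, the joint empirical law of finitely many convergent vectors tends in $W_2$ to a Gaussian law. Its means are the entries $u_k$, and its covariances are
$$\sum_{\alpha:\ k_0=k,\ j\ge1}\mathsf S_\alpha u_\alpha\tilde u_\alpha. \tag{7}$$

**Lemma 10.**

*(i) $\|H_\infty\|=z_*$, and $g_k(z)$ is the diagonal entry of $(z-H_\infty)^{-1}$ at the root $k$. For $|z|>z_*$ and $y\in\mathbb R^K$, the array $u=(z-H_\infty)^{-1}(y/g(z))$ is*
$$u_{k_0\cdots k_j}=g_{k_0}(z)\cdots g_{k_{j-1}}(z)\,y_{k_j}. \tag{8}$$

*(ii) As $z\downarrow z_*$, $g(z)$ has a finite positive limit $g_*$, and every entry of $-g'(z)$ diverges. The matrix $\operatorname{diag}(g_*^{-2})-\mathsf S$ has a positive null vector.*

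*(iii) If $u\in\mathcal F$ and $(\pm z_*-H_\infty)u\in\mathbb R^K$, then $u=0$.*

*(iv) Decreasing one diagonal entry of $\mathsf S$ strictly decreases $z_*$.*

*Proof.* (i) For $|z|>\|H_\infty\|$, let $g_k$ denote the stated resolvent entry. The subtree below $\alpha$ is a copy of the tree rooted at $k_0$. Hence a solution of $(z-H_\infty)u=h\in\mathbb R^K$ satisfies $u_k=g_kh_k$ at the roots and $u_\alpha=g_{k_0}u_{\alpha'}$ elsewhere. This gives (8), and the equation at the roots gives (1).

For $z>\|H_\infty\|$ we have $g>0$, so (1) implies $z_*\le z$. Conversely, (F) and Lemma 9 give $\|H_\infty\|\le z_*$. The trees are bipartite, so $g$ is odd.

(ii) The decreasing function $g_k$ is bounded near $z_*$ because $\mathsf S_{kk}g_k\le z$. The vector $\chi=-g'$ is positive, increases as $z\downarrow z_*$, and satisfies
$$\chi/g^2-\mathsf S\chi=\mathbf 1.$$
If one entry of $\chi$ stayed bounded, all would, since $\mathsf S$ has positive entries. The limit $\chi_*$ would then satisfy
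$$1/(g_*+\varepsilon\chi_*)+\mathsf S(g_*+\varepsilon\chi_*)=(z_*-\varepsilon)\mathbf 1+O(\varepsilon^2),$$
contradicting the definition of $z_*$. Any limit point of $\chi/\|\chi\|$ is thus a nonnegative null vector. It is positive because $\mathsf S$ has positive entries.

(iii) By bipartiteness, it suffices to treat $(z_*-H_\infty)u=h\in\mathbb R^K$. For $z>z_*$,
$$\sum_k\pi_kh_k^2\chi_k(z)=\|(z-H_\infty)^{-1}h\|^2\le\|u\|^2,$$
so $h=0$ by (ii). Since $g$ is bounded, the spectral measures at the roots have no atom at $z_*$. Hence $u$ vanishes at the roots. Its restriction to each subtree at depth one then solves the same eigenvalue equation, so it vanishes at that subtree's root. Induction gives $u=0$.

(iv) Every entry of $1/g_*+\mathsf Sg_*$ equals $z_*$. Decreasing $\mathsf S_{kk}$ lowers the $k$th entry. A sufficiently small decrease of the $k$th entry of $g_*$ then lowers all the others and keeps the $k$th below $z_*$. ∎

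### 7.2 Proof of Theorem 3

**Step 1: removing the diverging eigenvalues.** Let $M=A/\sqrt n$ for ASE and $M=\sqrt nD^{-1/2}AD^{-1/2}$ for LSE. Let $\mathsf B_n$ be the $n\times n$ matrix with entries $n^{-1}(B_n)_{\tau_i\tau_j}/\sqrt{w_{n,\tau_i}w_{n,\tau_j}}$. Then
$$M=T(H+\sqrt n\,\mathsf B_n)T,\qquad T=\operatorname{diag}(\mathbf 1+n^{-1/2}\eta)^{-\kappa},\qquad \eta=\frac{H\sqrt{w_n}}{\sqrt{w_n}}.$$
Hoeffding's inequality gives $\max_i|\eta_i|=O(\sqrt{\log n})$ almost surely, so $\|T-I\|\to0$.

Split $\sqrt n\,\mathsf B_n=\Lambda+\mathsf C_n$ according to Definition 2. The nonzero eigenvalues of $\Lambda$ diverge, and its range tends to $\mathcal X$. Let $R$ be the projection onto $\ker\Lambda$, and put $M'=R(H+\mathsf C_n)R$.

For nonreal $\zeta$, the matrix
$$X=T(\zeta-M)^{-1}T=(\zeta T^{-2}-H-\mathsf C_n-\Lambda)^{-1}$$
is bounded. Hence so are $\Lambda X$ and $X\Lambda$, which gives $X=RXR+o(1)$. Multiplying the equation for $X$ by $R$ on both sides yields $(\zeta-M')RXR=R+o(1)$. Therefore $(\zeta-M)^{-1}=(\zeta-M')^{-1}R+o(1)$. By the Stone–Weierstrass theorem,
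$$\|\varphi(M)-\varphi(M')R\|\to0\qquad\text{for all }\varphi\in C_0(\mathbb R). \tag{9}$$

**Step 2: the first $r$ coordinates.** Fix a constant $L>\limsup\|M'\|$. By (9), $M$ eventually has no eigenvalue with modulus in $[L,L+1]$. Applying (9) again, the spectral projection $\Pi$ of $M$ onto $\{|z|>L\}$ equals $I-R+o(1)$. So $\Pi$ has rank $r$, and the vectors $f^a=M\Pi s^a$ form a basis of its range.

We have $T\Pi s^a=s^a+o(1)$. The vector $\ell^a=\mathsf B_nT\Pi s^a$ is exactly block-constant and tends to $\mathsf Bs^a$. Consequently
$$f^a=THT\Pi s^a+\sqrt n\,T\ell^a=\sqrt n\,\ell^a+Hs^a-\kappa\,\eta\,\ell^a+o(1).$$
On $V_k$ this equals $\sqrt n\,\ell^a_k+Hs^{a,k}+o(1)$. Thus $f^a-\sqrt n\,\ell^a$ converges, in the sense $\rightsquigarrow$, to the array with entry $s^{a,k}_l$ at each two-letter word $kl$ and zero elsewhere.

**Step 3: the next $m$ coordinates.** Let $R_\infty$ be the projection of $\mathcal F$ onto $\mathcal X^\perp$, and put $M_\infty=R_\infty(H_\infty+\mathsf C)R_\infty$. For $z\ne0$, the equation $M_\infty u=zu$ means
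$$u\perp\mathcal X,\qquad (z-H_\infty-\mathsf C)u\in\mathcal X.$$
By Lemma 10(iii), $\pm z_*$ are not eigenvalues. By Lemma 10(i), the eigenvectors with $|z|>z_*$ are exactly the arrays (8) with $y\in\mathcal Y(z)$. Since $M_\infty$ is a perturbation of rank at most $K-r$ of an operator of norm at most $z_*$, we have $m\le K-r$.

Let $u^b$ be the array for $(z_b,y^b)$. Choose a continuous $\varphi$ with compact support in $\{z_*<|z|<L\}$ that equals one at every $z_b$. By (9),
$$f^{r+b}:=\varphi(M)(z_b-H)^{-1}\big(y^b/g(z_b)\big)\rightsquigarrow u^b .$$
So for small $\varepsilon>0$, the matrix $M$ eventually has at least $m$ eigenvalues with $z_*+\varepsilon<|z|\le L$.

It has no more than $m$. Indeed, a unit eigenvector of $M'$ with eigenvalue $|z|>z_*+\varepsilon/2$ has the form $(z-H)^{-1}h$, with $h\in\mathbb R^K$ bounded. Along a subsequence it converges to a unit eigenvector of $M_\infty$, and orthogonality is preserved. Hence $M'$ eventually has at most $m$ such eigenvalues, and (9) transfers the bound to $M$. The vectors $f^{r+b}$ therefore form a basis of the corresponding spectral subspace.

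**Step 4: the remaining coordinates.** By Lemma 10(ii), $z_*$ belongs to the support of the limiting law in (F). By (9) and interlacing, every neighborhood of $z_*$ contains a positive fraction of the eigenvalues of $M$. Since $d_n=o(n)$, Step 3 shows that the remaining selected eigenvalues all have modulus $z_*+o(1)$. Let $\Pi'$ project onto the span of their eigenvectors, and let $f^{r+m+1},\dots,f^{d_n}$ be an orthonormal basis of that span.

Suppose $\psi_n\rightsquigarrow\psi$. If $\varphi\in C_0(\mathbb R)$ equals one near $\pm z_*$, then
$$\limsup_n\|\Pi'\psi_n\|\le\|\varphi(M_\infty)R_\infty\psi\|.$$
Since $\pm z_*$ are not eigenvalues of $M_\infty$, shrinking the support of $\varphi$ gives $\|\Pi'\psi_n\|\to0$.

Apply this to the block indicators and to the centered restrictions of $f^1,\dots,f^{r+m}$ to each block. Uniformly over unit vectors $f$ in the range of $\Pi'$, the block means of $f$ tend to zero. So do its within-block covariances with the first $r+m$ coordinates.

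It remains to bound $\|E_kf\|$ from below. Using (9) with $\varphi(z)=z$ on $[-L,L]$ gives $Mf=RHf+o(1)$. Hence $\|Hf\|\ge z_*-o(1)$. By (F) and Lemma 10(iv), the matrix $H-\frac12E_kHE_k$ has norm at most $z'+o(1)$ for some $z'<z_*$. Thus
$$z_*-o(1)\le z'+\tfrac12z_*\|E_kf\|.$$
The matrices $\Theta_{k,n}=(n/|V_k|)\,[\langle f^a,E_kf^b\rangle]_{a,b>r+m}$ therefore satisfy the bounds in (b).

**Step 5: conclusion.** The vectors $f^1,\dots,f^{d_n}$ form a basis of the column space of $\hat X$, which defines $Q_n$. Substituting the arrays from Steps 2 and 3 into (7) gives (2). This proves everything except the positive definiteness of $\Sigma_k$.

A null vector of $\Sigma_k$ specifies a vector $s\in\mathcal X$ and, for each distinct $z$ among the $z_b$, a vector $u^z\in\ker(M_\infty-z)$. The sum of their arrays vanishes on every word $k\alpha$. The array of $s$ lives on two-letter words, and $u^z_{k\alpha}=g_k(z)u^z_\alpha$. Hence $y=\sum_zg_k(z)u^z$ is supported on single letters, and it lies in $\mathcal Y$.

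The array $M_\infty^jy$ has entry $y_{k_j}$ at $k_0\cdots k_j$ and vanishes on longer words. If $y\neq0$, these arrays are linearly independent, which is impossible for a finite sum of eigenvectors. So $y=0$, and every $u^z=0$ by orthogonality.

We are left with $s-\kappa(\mathsf Bs)_k\sqrt{w/w_k}=0$. For ASE this says $s=0$. For LSE, apply $\mathsf B$ and use $\mathsf B\sqrt w=\sqrt w$. The $k$th entry gives $(\mathsf Bs)_k=0$, and again $s=0$. ∎

### 7.3 Proof of Theorem 5

For invertible $B$, take the standard basis of $\mathcal X=\mathbb R^K$. The quantities (2) are continuous in $B$, and $\Sigma_k$ remains positive definite at $xx^\top$ by the last paragraph of Step 5. So the full-rank limit is (3) evaluated at $B=xx^\top$ with $\mathcal X=\mathbb R^K$. The rank-one value is (3) with $\mathcal X=\operatorname{span}(x/\sqrt w)$.

Write $\sum_a\beta_as^a=\sqrt w\,v$, and put
$$\omega_j=\frac{\pi_jx_j}{\mathfrak m_1},\qquad N_k(v)^2=\sum_j\omega_j(1-x_kx_j)v_j^2,\qquad \lambda=\frac{\sqrt{x_k}}{\sqrt{x_k}+\sqrt{x_l}}.$$
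The numerator in (3) is proportional to $\omega^\top v$, so we may normalize $\omega^\top v=1$. Then:

- for ASE, $\beta^\top\nu_k=\mathfrak m_1x_k$ and $\|\beta\|_{\Sigma_k}=\sqrt{\mathfrak m_1x_k}\,N_k(v)$;
- for LSE, $\beta^\top\nu_k=\sqrt{\mathfrak m_1x_k}$ and $\|\beta\|_{\Sigma_k}=\frac12N_k(2v-\mathbf 1)$.

The map $v\mapsto2v-\mathbf 1$ is a bijection of the hyperplane $\omega^\top v=1$, and it fixes $\mathbf 1$. Therefore
$$\rho_{{\rm A},kl}=\frac{\mathfrak m_1(\sqrt{x_k}-\sqrt{x_l})^2}{\min_v\big[\lambda N_k(v)+(1-\lambda)N_l(v)\big]^2},\qquad \rho_{{\rm L},kl}=\frac{\mathfrak m_1(\sqrt{x_k}-\sqrt{x_l})^2}{\min_v\big[\frac12N_k(v)+\frac12N_l(v)\big]^2}. \tag{10}$$
In the full-rank limit, both minima are over the whole hyperplane. At rank one, $v=\hat x:=x/(\omega^\top x)$ is forced for ASE, and $v=\mathbf 1$ is forced for LSE.

(a) Suppose $x_k>x_l$. Then $\lambda>\frac12$, and $N_k(v)<N_l(v)$ for every $v\ne0$. At the LSE minimizer, the ASE bracket is therefore strictly smaller than the LSE bracket. So $\rho_{{\rm A},kl}>\rho_{{\rm L},kl}>0$ for every pair, and $\rho^+(x)>1$.

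(b) Replace $x$ by $\varepsilon x$. Then $N_k(v)^2=(1+O(\varepsilon^2))\sum_j\omega_jv_j^2$, uniformly in $v$. Hence $\rho^+(\varepsilon x)\to1$, and the rank-one ratio tends to $1/\sum_j\omega_j\hat x_j^2=\mathfrak m_2^2/(\mathfrak m_1\mathfrak m_3)$. This is less than one by the Cauchy–Schwarz inequality. For $x\propto(1,t)$ and $\pi_1=t^2$, it is asymptotic to $4t$ as $t\downarrow0$. ∎

### 7.4 Proof of Theorem 6

For finite $\delta$, let $B_n^\circ$ be the leading spectral component of $B_n$. The leading eigenvalue tends to $p^2+q^2=\|e\|^2$. So the sequence has type $(\operatorname{span}(e),C)$ with $e^\top Ce=\delta$. Then $\mathcal X=\operatorname{span}(s)$, $\mathcal Y=\operatorname{span}(y)$ and $\langle y,\mathsf Cy\rangle_\pi=\delta$.

Thus $\mathcal Y(z)\ne\{0\}$ exactly when $\langle y,y/g(z)\rangle_\pi=\delta$. This has one solution if $|\delta|>\delta_c$ and none otherwise. For infinite $\delta$ the type is $(\{0\},0)$. We then use the basis $s,y$ of $\mathcal X$, noting that $\mathsf By=0$.

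In all cases $\mathsf Bs=\langle s,s\rangle_\pi s$ and $s^{1,k}=(1-\kappa)s$. When a second coordinate is present, (2) reads
$$\nu_k=(\langle s,s\rangle_\pi s_k,\,0),\qquad \Sigma_k=\begin{pmatrix}(1-\kappa)^2a_k&\pm(1-\kappa)b_k\\ \pm(1-\kappa)b_k&c_k\end{pmatrix},$$
with a sign that does not depend on $k$. Otherwise only the first coordinate remains. Corollary 4 gives (4), and Section 7.3 identifies the values at $\delta=0$ and $\delta=\pm\infty$.

For continuity, take a convergent sequence of parameters $(\delta_j,p_j,q_j)$. For each $j$, choose a model with $n_j>n_{j-1}$ vertices whose parameters are within $1/j$ of these, in a metric on the extended line. Choose $n_j$ so large that $\hat\rho$ is within $1/j$ of its limit with probability at least $\frac12$. Applying (4) to this diagonal sequence proves continuity.

Finally, direct calculation gives
$$[\mathsf S(sy)]_k=\begin{cases}-x_k\,pq(p-q)/\mathfrak m_1^2&\text{for LSE},\\ x_k\,pq(p-q)\big(1-x_k(p+q)\big)&\text{for ASE}.\end{cases}$$
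Under the stated conditions and above the threshold, $b_1$ and $b_2$ do not have opposite signs and are not both zero. The sum in (4) then has nonzero derivative at $\beta=0$, so $\rho(\delta)>\rho(0)$. ∎

### 7.5 Proof of Theorem 7

(a) Put $h=w/(\pi g_*)$, so that $\delta_c=q^2h_1+p^2h_2$. Rescaling the null vector in Lemma 10(ii) gives a vector $\phi>0$ with $\pi_kh_k^2\phi_k=\sum_l\sigma_{kl}^2\phi_l$. Hence $h=h(t)$ with $t=\phi_2/\phi_1$. Equation (1) at $z_*$ becomes $W_k(t)=z_*w_k$.

Since $h_1'>0>h_2'$ and $\pi_1h_1^2>\sigma_{11}^2$,
$$W_1'=\big(\pi_1-\sigma_{11}^2/h_1^2\big)h_1'-\sigma_{12}^2h_2'/h_2^2>0.$$
Likewise $W_2'<0$. So $t$ is determined by $W_1/W_2=w_1/w_2$, depends continuously on the parameters, and satisfies $t_{\rm A}<t_{\rm L}$.

(b) At $p=q=x_0$, both equations have the solution $t=\pi_2/\pi_1$. There the $t$-derivative of $q^2h_1+p^2h_2$ is
$$\tfrac12x_0^3\sqrt{1-x_0^2}\,\big(1-\pi_1^2/\pi_2^2\big).$$
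For $(p,q)$ near $(x_0,x_0)$, the derivative keeps this sign on $[t_{\rm A},t_{\rm L}]$. This proves (b), uniformly for $x_0$ in compact sets.

(c) Take $p=x_0(1+\varepsilon)$ and $q=x_0(1-\varepsilon)$, with $x_0\in[\frac13,\frac23]$. In the notation of (10), the $\omega$-variance of $\hat x$ is $\frac34\varepsilon^2+O(\varepsilon^3)$. Hence
$$N_k(\hat x)^2-N_k(\mathbf 1)^2=\tfrac34(1-3x_0^2)\varepsilon^2+O(\varepsilon^3).$$
Also $N_1(\mathbf 1)^2-N_2(\mathbf 1)^2=-2x_0^2\varepsilon+O(\varepsilon^2)$ and $\lambda=\frac12+\frac\varepsilon4+O(\varepsilon^3)$. So at rank one, the ASE bracket in (10) minus the LSE bracket equals
$$\frac{(3-11x_0^2)\,\varepsilon^2}{8\sqrt{1-x_0^2}}+O(\varepsilon^3).$$

Fix a small $\varepsilon>0$. Then $\rho_0^\star<1$ at $x_0=\frac13$ and $\rho^\star_0>1$ at $x_0=\frac23$. By (b), $\delta_{\rm L}<\delta_{\rm A}$ on the whole interval.

At the largest $x_0$ in the interval with $\rho_0^\star=1$, choose $\delta\in(\delta_{\rm L},\delta_{\rm A})$. Theorem 6 gives
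$$\rho_{\rm A}(\delta)=\rho_{\rm A}(0)=\rho_{\rm L}(0)<\rho_{\rm L}(\delta).$$
A slight increase of $x_0$ preserves $\rho_\delta^\star<1$ and makes $\rho_0^\star>1$. Both conditions are open in $(\delta,p,q)$, and $\rho^\star_\infty>1$ by Theorem 5. ∎

### 7.6 Proof of Theorem 8

By Steps 2 and 3 of Section 7.2, $\mathcal V_n$ has a basis whose combination with coefficients $\beta$ has empirical law on $V_l$ converging in $W_2$ to the law of $v_l$ in (5). For infinite $\delta$, obtain this basis from $\Pi s$ and $\Pi y$. The function $u\mapsto\log(1-B_{kl}+B_{kl}\exp u)$ is 1-Lipschitz. So whenever the coefficients of $v_n\in\mathcal V_n$ tend to $\beta$,
$$\tfrac1n\log\mathbb E_k\big[\exp(\gamma Y^\top v_n)\mid A\big]\to\Psi_k(\gamma v)\qquad(\gamma\in\mathbb R). \tag{11}$$

Fix $t$ and $\beta$, and take $\theta=\Psi_2(tv)-\Psi_1(-(1-t)v)$. By (11) and Markov's inequality, both error probabilities have exponent at least the bracket in (6).

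For the converse, take tests whose error is at most ${\rm err}_n+\exp(-n^2)$, and normalize their coefficient vectors to unit length. Along a subsequence, the coefficients tend to some $\beta\ne0$ and the thresholds tend to some $\theta\in[-\infty,\infty]$.

The functions $\gamma\mapsto\Psi_k(\gamma v)$ are finite, smooth and strictly convex. By the Gärtner–Ellis theorem, $Y^\top v_n/n$ obeys a large deviation principle under $\mathbb P_k$, with the Legendre transform $J_k$ as rate. The derivatives of the two functions have the same open range. This range contains both limiting means $\mu_1,\mu_2$, and each $J_k$ is continuous on it.

If $\theta\ge\mu_1$ or $\theta\le\mu_2$, one error probability has exponent zero. Otherwise the two exponents are
$$J_1(\theta)=-\gamma_1\theta-\Psi_1(-\gamma_1v),\qquad J_2(\theta)=\gamma_2\theta-\Psi_2(\gamma_2v)$$
for some $\gamma_1,\gamma_2>0$. With $t=\gamma_2/(\gamma_1+\gamma_2)$, their minimum is at most $tJ_1(\theta)+(1-t)J_2(\theta)$. This is the bracket in (6) at $(\gamma_1+\gamma_2)\beta$, which proves (6).

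Above the threshold, $c$ decreases to zero as $|\delta|\to\infty$, because $g$ does. By Jensen's inequality, reducing the variance in (5) reduces $\Psi_k$. This gives monotonicity and $I(\delta)\to I(\infty)$.

At infinite $\delta$, the vector $v$ ranges over $\mathbb R^2$. For each $t$, the bracket in (6) is strictly concave in $v$. It tends to $-\infty$ as $\|v\|\to\infty$, locally uniformly in $t$. Differentiation shows that its maximizer is
$$v_l^*=\operatorname{logit}B_{1l}-\operatorname{logit}B_{2l}=\log\frac{p(1-qx_l)}{q(1-px_l)}.$$
Substitution gives the formula for $I(\infty)$. The optimal $t$ is unique and interior, so $v\to v^*$ along every maximizing sequence. Hence $I(0)=I(\infty)$ only if $v^*$ is proportional to $x/w$. For LSE the vector $x/w$ is constant, while $v_1^*>v_2^*$. ∎
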